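# Free Convolution Lies Between the Unitary and Orthogonal First Inverse Moments in Every Dimension, with Applications to Correlated Gram Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, in every finite dimension, the sign of the error in the large-system formula for the first inverse moment. Let $A,B$ be positive definite. We prove that the mean of $\operatorname{Tr}(A+UBU^*)^{-1}$ is at most its free-convolution value when $U$ is Haar unitary, and at least that value when $U$ is Haar orthogonal and $A,B$ are real. The same ordering holds for all operator convex functions on $(0,\infty)$. The unitary bound comes from an exact identity: the mean of $(A+UBU^*)^{-1}$ is a convex combination of the values given by all the real solutions of the limiting equations. For Gaussian Gram matrices with separable correlation, it follows that the deterministic equivalents bound the average BLUE and LMMSE errors from above and the ergodic mutual information from below in the complex case. These bounds are reversed in the real case.

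## I. Introduction and basic assumptions

The average error of a linear estimator is often the first inverse moment of a random matrix. The basic example is $S=H^*\Lambda H$, where $H$ is an $n\times m$ matrix of i.i.d. standard Gaussian entries and $\Lambda$ is positive definite. Such a moment can be computed exactly, or it can be replaced by the solution of a fixed-point equation that becomes exact as the dimensions grow [2]. Elkhalil, Kammoun, Al-Naffouri and Alouini [1] took the first route. For complex $H$, and $\Lambda$ with distinct eigenvalues, they expressed the inverse moments of order at most $\min(m,n-m)$ through cofactors and inverse Vandermonde matrices. Their motivation was that the asymptotic values, although much simpler, are unreliable in small dimensions. This raises the question of what the asymptotic formula does say about a system of fixed size.

The existing answers are mostly error estimates. For complex channels with separable correlation, the approximation of the mutual information in [3] has error $O(1/n)$ when the dimensions are proportional and the correlations and the signal-to-noise ratio (SNR) are bounded [4]. Estimates in terms of effective ranks appear in [5], [6]. For the more general model $A+UBU^*$, the limit is the free convolution [7], which is described by subordination equations [8], [9]. Approximate subordination in finite dimensions is proved in [10]. These estimates do not give the sign of the error.

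Two kinds of exact comparison are known. The $R$-transform inequality of Marcus, Spielman and Srivastava [11] bounds the logarithmic derivative of the expected characteristic polynomial by its free counterpart. That polynomial is the same for the unitary and orthogonal groups, and it does not give the mean resolvent. More recently, Heinävaara [12] showed that classical convolution dominates free convolution on functions with nonnegative fourth derivative. Kumar and Meka [13] showed that it also dominates the finite Haar average. To our knowledge, the finite average and the free value have not been ordered relative to each other.

In this paper we prove, for positive definite $N\times N$ matrices $A,B$ and every $N$, that

$$
\mathbb E_{\mathbb C}\operatorname{Tr}(A+UBU^*)^{-1}\le N\int\frac{d(\mu_A\boxplus\mu_B)(x)}{x}\le\mathbb E_{\mathbb R}\operatorname{Tr}(A+UBU^*)^{-1}.
$$

The left inequality is the delicate one, because the unitary average has no correction of relative order $1/N$ whose sign could be exploited. Its proof uses the negative solutions of the subordination equations, which the asymptotic theory discards. We show that these solutions account for the whole finite-size correction, and that they enter with nonnegative weights. A limiting argument gives the same ordering for $\operatorname{Tr}(\Gamma+S)^{-1}$ with any positive definite $\Gamma$. For the one-sided model of [1], we also show that the asymptotic formula is correct up to changing $m$ by one, whatever the spectrum of $\Lambda$.

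Section II states the results and examines their sharpness. Section III gives applications, and Section IV concludes. The main proofs are in the appendices.

*Notations:* Under $\mathbb E_{\mathbb C}$, the matrix $U$ is Haar unitary and $H$ has i.i.d. $\mathcal{CN}(0,1)$ entries. Under $\mathbb E_{\mathbb R}$, $U$ is Haar orthogonal, $H$ has i.i.d. $\mathcal N(0,1)$ entries, and all deterministic matrices are real. By invariance, the deterministic matrices may be taken diagonal in the proofs. We write $\mu_A$ for the empirical spectral distribution of $A$, $\boxplus$ for free additive convolution, $\|\cdot\|$ for the spectral norm and $e_i$ for the standard basis vectors. Also, $[X,Y]=XY-YX$. A dot in place of an index denotes summation over that index, as in $X_{i\cdot}=\sum_jX_{ij}$.

## II. Exact comparison for the first inverse moment

### A. Randomly Rotated Sums in Fixed Dimensions

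Let $A=\operatorname{diag}(a_1,\dots,a_N)$ and $B=\operatorname{diag}(b_1,\dots,b_N)$ with all $a_i,b_j>0$, and put

$$
G=(A+UBU^*)^{-1}.
$$

**Definition 1.** A *solution* of the subordination equations is a triple $(t,\alpha,\beta)\in\mathbb R^3$ such that no denominator below vanishes and

$$
t=\sum_{i=1}^N\frac1{a_i+\beta}=\sum_{j=1}^N\frac1{b_j+\alpha}=\frac N{\alpha+\beta}.\tag{1}
$$

**Lemma 1.** *Suppose that $A$ has $p$ distinct eigenvalues and $B$ has $q$, and let $d=(p-1)(q-1)$. Then (1) has exactly $d+1$ solutions $(t_s,\alpha_s,\beta_s)$, $0\le s\le d$. All three coordinates are positive for $s=0$ and negative for $s\ge1$. Moreover,*

$$
t_0=N\int x^{-1}\,d(\mu_A\boxplus\mu_B)(x).
$$

*Proof:* See Appendix A. ∎

The asymptotic approximation of the mean of $G$ is $(A+\beta_0I)^{-1}$. Over the unitary group, it becomes exact once the other solutions are included.

**Proposition 1.** *There are weights $\rho_0,\dots,\rho_d\ge0$ with sum $1$ such that*

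$$
\mathbb E_{\mathbb C}\,G=\sum_{s=0}^d\rho_s(A+\beta_sI)^{-1},\qquad
\mathbb E_{\mathbb C}(\operatorname{Tr}G)^k=\sum_{s=0}^d\rho_st_s^k\quad(k=1,2).\tag{2}
$$

*Proof:* See Appendix B. ∎

The orthogonal group needs a different argument, based on averaging over rotations of one plane.

**Proposition 2.** *Let $g_i=\mathbb E_{\mathbb R}G_{ii}$. If $a_i\le a_k$, then $1/g_i-a_i\le1/g_k-a_k$. Moreover, $\mathbb E_{\mathbb R}\operatorname{Tr}G\ge t_0$.*

*Proof:* See Appendix C. ∎

The two propositions give the main result.

**Theorem 1.** *For every $N$ and all positive definite $A,B$,*

$$
\mathbb E_{\mathbb C}\operatorname{Tr}G\le t_0\le\mathbb E_{\mathbb R}\operatorname{Tr}G.\tag{3}
$$

*The first inequality is strict unless $A$ or $B$ is a multiple of the identity. Its gap satisfies*

$$
t_0-\mathbb E_{\mathbb C}\operatorname{Tr}G\le\frac{\operatorname{Var}_{\mathbb C}(\operatorname{Tr}G)}{\mathbb E_{\mathbb C}\operatorname{Tr}G}.\tag{4}
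$$

*Proof:* Since $t_s<0<t_0$ for $s\ge1$, the first inequality follows from (2). The second is in Proposition 2. For every $s$ we have $t_s^2\ge t_0t_s$. Hence $\mathbb E_{\mathbb C}(\operatorname{Tr}G)^2\ge t_0\,\mathbb E_{\mathbb C}\operatorname{Tr}G$, which is (4).

Equality on the left of (3) forces $\rho_0=1$. By (2), $\operatorname{Tr}G$ then has zero variance, so it is constant on the unitary group. If neither matrix is scalar, relabel so that $a_1\ne a_2$ and $b_1\ne b_2$. The identity and the transposition $(1\,2)$ then give different values of $\operatorname{Tr}G$. ∎

**Corollary 1.** *If $f$ is operator convex on $(0,\infty)$, for example $-\log x$ or $x\log x$, then*

$$
\mathbb E_{\mathbb C}\operatorname{Tr}f(A+UBU^*)\le N\int f\,d(\mu_A\boxplus\mu_B)\le\mathbb E_{\mathbb R}\operatorname{Tr}f(A+UBU^*).
$$

*Proof:* Every such $f$ is the sum of a polynomial of degree at most two and $\int_{[0,\infty)}\frac{(x-1)^2}{x+u}\,d\nu(u)$, where $\nu$ is a positive measure with $\int(1+u)^{-1}d\nu<\infty$ (see [14]). The three expressions agree on polynomials of degree at most two. The integrand is an affine function of $x$ plus $(1+u)^2/(x+u)$. Apply (3) to $A+uI$ and $B$, and integrate in $u$. ∎

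### B. Correlated Gram Matrices

Let $S=H^*\Lambda H$, where $\Lambda$ has eigenvalues $\theta_1,\dots,\theta_n>0$. Let $\Gamma$ be an $m\times m$ positive definite matrix with eigenvalues $\gamma_1,\dots,\gamma_m$. The deterministic equivalent of $\operatorname{Tr}(\Gamma+S)^{-1}$ is the number $\delta$ in the positive solution of

$$
\delta=\sum_{i=1}^m\frac1{\gamma_i+\kappa},\qquad\kappa=\sum_{j=1}^n\frac{\theta_j}{1+\theta_j\delta}.\tag{5}
$$

This solution exists and is unique. Indeed, the second equation makes $\kappa\delta$ an increasing function of $\delta$. The first then reads $\sum_i(\gamma_i\delta+\kappa\delta)^{-1}=1$, and its left side decreases strictly from $\infty$ to $0$.

**Theorem 2.** *For all $m,n\ge1$ and all positive definite $\Gamma,\Lambda$,*

$$
\delta-2\|\Lambda\|\,\|\Gamma^{-1}\|^2\le\mathbb E_{\mathbb C}\operatorname{Tr}(\Gamma+S)^{-1}\le\delta\le\mathbb E_{\mathbb R}\operatorname{Tr}(\Gamma+S)^{-1}.\tag{6}
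$$

*Proof:* See Appendix D. ∎

When $\Gamma=\gamma I$, both means can be enclosed without any norm bounds. For $\gamma\ge0$ and an integer $k\ge0$, let $\delta_k\ge0$ solve

$$
\gamma\delta_k+\sum_{j=1}^n\frac{\theta_j\delta_k}{1+\theta_j\delta_k}=k.\tag{7}
$$

We set $\delta_k=\infty$ if $\gamma=0$ and $k\ge n$. Thus $\delta_k$ is the deterministic equivalent for a matrix $H$ with $k$ columns.

**Theorem 3.** *Let $\Lambda$ be positive definite and $\gamma\ge0$, with $n>m$ if $\gamma=0$. Then*

$$
\delta_{m-1}\le\mathbb E_{\mathbb C}\operatorname{Tr}(\gamma I+S)^{-1}\le\delta_m\le\mathbb E_{\mathbb R}\operatorname{Tr}(\gamma I+S)^{-1}\le\frac m{m+1}\,\delta_{m+1}.\tag{8}
$$

*Proof:* See Appendix E. ∎

### C. Examples

*1) Dimension two.* Let $D_+=(a_1+b_1)(a_2+b_2)$ and $D_-=(a_1+b_2)(a_2+b_1)$, and suppose $D_+\ne D_-$. Then

$$
\operatorname{Tr}G=\frac{\operatorname{Tr}(A+B)}{wD_++(1-w)D_-},\qquad w=|U_{11}|^2.
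$$

The variable $w$ is uniform in the unitary case and arcsine distributed in the orthogonal case. The two solutions of (1) have $t=\pm\operatorname{Tr}(A+B)/\sqrt{D_+D_-}$. The left inequality in (3) says that the logarithmic mean of $D_+$ and $D_-$ exceeds their geometric mean. The right inequality is an equality.

*2) Accuracy for Gram matrices.* Take $\gamma=0$. For $\Lambda=I$ and $n\ge m+2$, the two means in (8) are $m/(n-m)$ and $m/(n-m-1)$. So the second and fourth inequalities are equalities.

For $m=2$ and $\Lambda=\operatorname{diag}(1,2,4,8)$, the formula of [15] gives $\mathbb P(h^*S^{-1}h>u)=(1+15u)/\prod_j(1+\theta_ju)$, where $h$ is an independent standard complex Gaussian vector. Integrating yields $\mathbb E_{\mathbb C}\operatorname{Tr}S^{-1}=\frac12\log2\approx0.3466$, while $\delta_2=8^{-1/2}\approx0.3536$.

*3) No uniform relative error.* Take $\gamma=0$, $m=1$ and $\Lambda=\operatorname{diag}(1,\varepsilon,\varepsilon)$. As $\varepsilon\to0$,

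$$
\mathbb E_{\mathbb C}S^{-1}=\int_0^\infty\frac{du}{(1+u)(1+\varepsilon u)^2}\sim\log\frac1\varepsilon,\qquad\delta_1\sim(2\varepsilon)^{-1/2}.
$$

Hence the lower bound $\delta_{m-1}$ in (8) cannot be replaced by a fixed positive multiple of $\delta_m$.

*4) No ordering for the second inverse moment.* The asymptotic value of $\operatorname{Tr}S^{-2}$ is $\delta_m/\sum_j\theta_j(1+\theta_j\delta_m)^{-2}$. In Example 3 it has order $\varepsilon^{-3/2}$, whereas $\mathbb E_{\mathbb C}S^{-2}\le1/\varepsilon$. For $\Lambda=I$ and $n\ge m+2$, it equals $mn/(n-m)^3$. This is smaller than the exact complex value $mn/((n-m)^3-(n-m))$ [16].

## III. Applications of the comparison

### A. Linear Estimation

Consider $y=Hx+z$, where $H$ is known to the estimator. The signal $x$ and the noise $z$ are centered, independent of each other and of $H$, and have positive definite covariances $\Sigma_x$ and $\Sigma_z$. Put $\Lambda=\Sigma_z^{-1}$.

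*1) BLUE.* For $n>m$, the best linear unbiased estimator has average error $\mathbb E\operatorname{Tr}S^{-1}$. By Theorem 3 with $\gamma=0$, this error lies in $[\delta_{m-1},\delta_m]$ for complex measurements. It lies in $[\delta_m,\frac m{m+1}\delta_{m+1}]$ for real ones. In particular, a complex system meets a target error $\epsilon$ whenever

$$
\sum_{j=1}^n\frac{\theta_j\epsilon}{1+\theta_j\epsilon}\ge m,
$$

and misses it whenever this sum is smaller than $m-1$.

*2) LMMSE.* The linear minimum mean square error estimator has average error $\mathbb E\operatorname{Tr}(\Sigma_x^{-1}+S)^{-1}$. In [1], this error is expanded at high and low SNR for $\Sigma_x=\sigma_x^2I$. Theorem 3 with $\gamma=\sigma_x^{-2}$ encloses it at every SNR. For general $\Sigma_x$, apply Theorem 2 with $\Gamma=\Sigma_x^{-1}$. Then $\delta$ is an upper bound on the error for complex measurements and a lower bound for real ones.

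### B. Ergodic Mutual Information

The large-system approximation of $\mathbb E\log\det(I+\Gamma^{-1}S)$ in [3], [4] is

$$
V(\Gamma)=\sum_{i=1}^m\log\Big(1+\frac\kappa{\gamma_i}\Big)+\sum_{j=1}^n\log(1+\theta_j\delta)-\kappa\delta.
$$

**Corollary 2.** *For all $m,n\ge1$ and all positive definite $\Gamma,\Lambda$,*

$$
\mathbb E_{\mathbb R}\log\det(I+\Gamma^{-1}S)\le V(\Gamma)\le\mathbb E_{\mathbb C}\log\det(I+\Gamma^{-1}S)\le V(\Gamma)+2\|\Lambda\|\,\|\Gamma^{-1}\|.
$$

*Proof:* Equations (5) say that $V$ is stationary in $(\delta,\kappa)$. Therefore

$$
\frac d{dx}V(\Gamma+xI)=\delta(\Gamma+xI)-\operatorname{Tr}(\Gamma+xI)^{-1}.
$$

The exact quantity has the same derivative with $\mathbb E\operatorname{Tr}(\Gamma+xI+S)^{-1}$ in place of $\delta$. Both quantities tend to $0$ as $x\to\infty$. Integrate (6) over $x\ge0$. ∎

Consider a Rayleigh channel $R^{1/2}HT^{1/2}$ with unit white noise and input covariance $Q$, where $R,T,Q$ are positive definite. Take $\Lambda=R$ and $\Gamma^{-1}=T^{1/2}QT^{1/2}$. If the receiver knows the channel, $V$ is then an achievable ergodic rate for every number of antennas and every SNR.

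**Remark 1.** The lower bound does not extend to all variance profiles. Consider an $n\times n$ channel whose only nonzero entries are independent $\mathcal{CN}(0,1/2)$ variables at the positions $(i,i)$ and $(i,i+1\bmod n)$. Its profile is doubly stochastic, so the deterministic equivalent of [17] is $n\log\mathrm{SNR}-n+o(1)$ at high SNR. The determinant is a sum of two products of $n$ independent entries. The exact constant term is therefore at most $-(\log2+0.577\ldots)n+O(\sqrt n)$, which is below $-n$ for large $n$.

### C. Exponentially Weighted Sample Covariance Matrix

Let $\hat R=(1-\lambda)\sum_{k=1}^n\lambda^{n-k}u_ku_k^*$, where $0<\lambda<1$ and $n>m$. The vectors $u_k\in\mathbb C^m$ are i.i.d. $\mathcal{CN}(0,R)$ with $R$ positive definite. By invariance, $\mathbb E\hat R^{-1}=\mu R^{-1}$. Here $\mu=\frac1m\mathbb E_{\mathbb C}\operatorname{Tr}S^{-1}$ for the weights $\theta_j=(1-\lambda)\lambda^{j-1}$. Define

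$$
\psi(x)=\int_0^n\frac{x\lambda^u}{1+x\lambda^u}\,du,\qquad x_k=\frac{1-\lambda^k}{\lambda^k-\lambda^n}\quad(0\le k<n),
$$

so that $\psi(x_k)=k$. For $\gamma=0$ and $x=(1-\lambda)\delta_k$, the sum in (7) lies between $\psi(x)$ and $\psi(x/\lambda)$. Hence $\lambda x_k\le(1-\lambda)\delta_k\le x_k$, and Theorem 3 gives

$$
\frac{\lambda\,x_{m-1}}{m(1-\lambda)}\le\mu\le\frac{x_m}{m(1-\lambda)}.
$$

## IV. Conclusion

For sums of two randomly rotated positive definite matrices, and for Gaussian Gram matrices with separable correlation, the asymptotic first inverse moment lies between the exact complex and real values in every dimension. In the unitary case, the exact value is a convex combination of all real solutions of the limiting equations. The standard large-system formulas for estimation error and mutual information are thus rigorous bounds at finite size. We have bounded the gap in the real case only for one-sided correlation, and we have not treated sums of three or more matrices.

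## Appendix A
## Proof of Lemma 1

Every solution of (1) satisfies

$$
\sum_i\frac{a_i}{a_i+\beta}=N-\beta t=\alpha t,\qquad\sum_j\frac{b_j}{b_j+\alpha}=\beta t.\tag{9}
$$

*The positive solution.* For $t>0$, define $\beta(t)>-\min_ia_i$ and $\alpha(t)>-\min_jb_j$ by requiring each of the two sums in (1) to equal $t$. Both functions are real analytic and decreasing. The function

$$
h(t)=t\big(\alpha(t)+\beta(t)\big)=2N-\sum_i\frac{a_i}{a_i+\beta(t)}-\sum_j\frac{b_j}{b_j+\alpha(t)}\tag{10}
$$

decreases strictly from $2N$ to $-\infty$. So $h(t_0)=N$ for a unique $t_0>0$. This gives a solution, and $\alpha_0,\beta_0>0$ by (9).

Put $x(t)=\alpha(t)+\beta(t)-N/t$. The additivity of the $R$-transform [7] says that

$$
N\int\frac{d(\mu_A\boxplus\mu_B)(y)}{y+x(t)}=t
$$

for small $t>0$. The measure has compact support in $(0,\infty)$, and $x(t)\ge0$ on $(0,t_0]$. The identity therefore extends by analyticity to $t_0$, where $x(t_0)=0$.

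*The negative solutions.* Choose one of the $p-1$ open intervals between consecutive distinct values of $-a_i$, and one of the $q-1$ such intervals for $-b_j$. On its interval, each sum in (1) is a decreasing bijection onto $\mathbb R$. Inverting gives $\beta$ and $\alpha$ as continuous functions of $t\in\mathbb R$. They are negative and bounded away from zero.

The product $t(\alpha+\beta)$ vanishes at $t=0$ and tends to $+\infty$ as $t\to-\infty$. It therefore equals $N$ at some $t<0$. The possible choices of intervals give $d$ distinct negative solutions.

*There are no others.* Put $c_{ij}=a_i+b_j$, and give the complex $N\times N$ matrices the inner product

$$
\langle X,Y\rangle=\sum_{i,j}c_{ij}X_{ij}\overline{Y_{ij}}.
$$

Define the linear operator

$$
(\mathcal TX)_{ij}=\frac{X_{i\cdot}+X_{\cdot j}-NX_{ij}}{c_{ij}}.\tag{11}
$$

It is self-adjoint, because

$$
\langle\mathcal TX,Y\rangle=\sum_iX_{i\cdot}\overline{Y_{i\cdot}}+\sum_jX_{\cdot j}\overline{Y_{\cdot j}}-N\sum_{i,j}X_{ij}\overline{Y_{ij}}.
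$$

To each solution, associate the real matrix

$$
K^s_{ij}=\frac1{t_s(a_i+\beta_s)(b_j+\alpha_s)}.
$$

Then $K^s_{i\cdot}=(a_i+\beta_s)^{-1}$ and $K^s_{\cdot j}=(b_j+\alpha_s)^{-1}$. Since $c_{ij}=(a_i+\beta_s)+(b_j+\alpha_s)-N/t_s$, we obtain

$$
\mathcal TK^s=t_sK^s,\qquad\sum_jc_{ij}K^s_{ij}=\sum_ic_{ij}K^s_{ij}=1.\tag{12}
$$

In particular, $(c_{ij}K^0_{ij})$ is the doubly stochastic scaling of $(c_{ij})$. Its connection with free convolution appears, in the language of entropic optimal transport, in [18].

By (1), either of $\alpha,\beta$ determines the whole solution. Two distinct solutions $s,r$ thus differ in both coordinates. Partial fractions and (9) give

$$
t_st_r\langle K^s,K^r\rangle=\frac{(t_s-t_r)\big[(\alpha_st_s-\alpha_rt_r)+(\beta_st_s-\beta_rt_r)\big]}{(\beta_r-\beta_s)(\alpha_r-\alpha_s)}=0,
$$

because the square bracket equals $N-N$.

Let $\mathcal V$ be the space of matrices $X$ such that $X_{ij}$ depends only on $(a_i,b_j)$ and all row and column sums of $(c_{ij}X_{ij})$ are equal. The subspace on which these sums vanish has dimension $(p-1)(q-1)$, so $\dim\mathcal V=d+1$. Each solution gives a nonzero element of $\mathcal V$, and these elements are orthogonal. Hence there are no further solutions, and $K^0,\dots,K^d$ form an orthogonal basis of $\mathcal V$. ∎

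## Appendix B
## Proof of Proposition 1

We keep the notation of Appendix A and write $\mathbb E=\mathbb E_{\mathbb C}$. We construct a random counterpart of the matrices $K^s$ and show that its coordinates in that basis are orthogonal random variables.

*Step 1: the random matrix.* Let $u_j=Ue_j$, $P_i=e_ie_i^*$ and $Q_j=u_ju_j^*$. Define

$$
K_{ij}=\operatorname{Tr}(P_iQ_jG)=u_j^*GP_iu_j=e_i^*Q_jGe_i.
$$

The sums $K_{i\cdot}=G_{ii}$ and $K_{\cdot j}=u_j^*Gu_j$ are real. Since $c_{ij}P_iQ_j=P_iG^{-1}Q_j$, we have for every $U$

$$
\sum_jc_{ij}K_{ij}=\sum_ic_{ij}K_{ij}=1.\tag{13}
$$

The means $\pi_{ij}=\mathbb EK_{ij}$ are real, because $\overline U$ is also Haar distributed.

*Step 2: two invariance identities.* As in [9], we differentiate the invariance of Haar measure. Write $\hat Y=U^*YU$, so that $\hat G=(\hat A+B)^{-1}$. Replace $U$ by $Ue^{\tau X}$, with $X$ skew-Hermitian, and differentiate at $\tau=0$. The derivative of $\hat P_i$ is $[\hat P_i,X]$. That of $\hat G$ is

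$$
-\hat G[\hat A,X]\hat G=[\hat G,X]+\hat G[B,X]\hat G.
$$

For $W=\hat P_k\hat G\hat P_i$, invariance therefore gives

$$
\mathbb E\big([W,X]+\hat P_k\hat G[B,X]\hat G\hat P_i\big)=0.
$$

This equation is complex linear in $X$, so it holds for every complex matrix $X$. This is where the unitary group is needed. Take $X=e_le_j^*$ and read the $(l,j)$ entry:

$$
(b_l-b_j)\,\mathbb E\big[K_{ij}\overline{K_{kl}}\big]=M^{ik}_j-M^{ik}_l,\qquad M^{ik}_j=\mathbb E\,u_j^*P_kGP_iu_j.\tag{14}
$$

Similarly, replacing $U$ by $e^{-\tau X}U$ gives

$$
\mathbb E\big([Q_jGQ_l,X]+Q_jG[A,X]GQ_l\big)=0.
$$

Take $X=e_ie_k^*$ and read the $(i,k)$ entry:

$$
(a_k-a_i)\,\mathbb E\big[K_{ij}\overline{K_{kl}}\big]=L^{jl}_i-L^{jl}_k,\qquad L^{jl}_i=\mathbb E\,e_i^*Q_jGQ_le_i.\tag{15}
$$

Both identities hold for all $i,j,k,l$.

*Step 3: eliminating $M$ and $L$.* By (13),

$$
\sum_l(b_l-b_j)\overline{K_{kl}}=1-c_{kj}K_{k\cdot},\qquad\sum_j(b_l-b_j)K_{ij}=c_{il}K_{i\cdot}-1.
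$$

Summing (14) over $l$, and separately over $j$, thus gives

$$
NM^{ik}_j-M^{ik}_\cdot=\pi_{ij}-c_{kj}\mathbb E[K_{ij}K_{k\cdot}],\qquad
M^{ik}_\cdot-NM^{ik}_l=c_{il}\mathbb E[K_{i\cdot}\overline{K_{kl}}]-\pi_{kl}.\tag{16}
$$

Summing (15) over $l$, and separately over $j$, gives

$$
(a_k-a_i)\mathbb E[K_{ij}K_{k\cdot}]=\pi_{ij}-\pi_{kj},\qquad
(a_k-a_i)\mathbb E[K_{i\cdot}\overline{K_{kl}}]=\pi_{il}-\pi_{kl}.\tag{17}
$$

Add the two equations in (16) and use (14) on the left. On the right, write $c_{kj}=c_{ij}+(a_k-a_i)$ and $c_{il}=c_{kl}-(a_k-a_i)$, and use (17). The result is

$$
N(b_l-b_j)\mathbb E[K_{ij}\overline{K_{kl}}]=\pi_{kj}-\pi_{il}-c_{ij}\mathbb E[K_{ij}K_{k\cdot}]+c_{kl}\mathbb E[K_{i\cdot}\overline{K_{kl}}].\tag{18}
$$

Now exchange the roles of (14) and (15), and sum over $k$ and over $i$ instead. The same calculation gives

$$
N(a_k-a_i)\mathbb E[K_{ij}\overline{K_{kl}}]=\pi_{il}-\pi_{kj}-c_{ij}\mathbb E[K_{ij}K_{\cdot l}]+c_{kl}\mathbb E[K_{\cdot j}\overline{K_{kl}}].\tag{19}
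$$

When (18) and (19) are added, the terms in $\pi$ cancel and the coefficient on the left becomes $N(c_{kl}-c_{ij})$. Dividing by $c_{ij}c_{kl}$ and recalling (11), we obtain

$$
\mathbb E\big[(\mathcal TK)_{ij}\,\overline{K_{kl}}\big]=\mathbb E\big[K_{ij}\,\overline{(\mathcal TK)_{kl}}\big].\tag{20}
$$

*Step 4: the coordinates.* Let $\tilde K$ be obtained by averaging $K$ over each set of positions on which $(a_i,b_j)$ is constant. It still satisfies (13), so it belongs to $\mathcal V$. Also, $\langle\tilde K,K^s\rangle=\langle K,K^s\rangle$. Therefore

$$
\tilde K=\sum_{s=0}^d\xi_sK^s,\qquad\xi_s=\frac{\langle K,K^s\rangle}{\langle K^s,K^s\rangle}.\tag{21}
$$

Comparing (12) with (13) gives $\sum_s\xi_s=1$. For any function $\varphi$, multiply the $(i,j)$ entry of (21) by $\varphi(a_i)$ and sum. This gives

$$
\operatorname{Tr}\big(\varphi(A)G\big)=\sum_s\xi_s\operatorname{Tr}\big(\varphi(A)(A+\beta_sI)^{-1}\big).\tag{22}
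$$

In particular, $\operatorname{Tr}G=\sum_s\xi_st_s$.

Next multiply (20) by $c_{ij}K^s_{ij}c_{kl}K^r_{kl}$ and sum over $i,j,k,l$. Since $\mathcal T$ is self-adjoint, (12) yields

$$
(t_s-t_r)\,\mathbb E[\xi_s\overline{\xi_r}]=0.\tag{23}
$$

*Step 5: coinciding values of $t$.* Distinct solutions may have $t_s=t_r$. To separate them, take a small real $x$ and put $A'=(A+xI)^{-1}$ and $B'=(B-xI)^{-1}$. By (9), the solutions for this positive definite pair are

$$
t_s'=t_s(\alpha_s+x)(\beta_s-x),\qquad\alpha_s'=\frac1{\alpha_s+x},\qquad\beta_s'=\frac1{\beta_s-x}.
$$

The corresponding inverse is $G'=(UBU^*-xI)\,G\,(A+xI)$. Both $K_{ij}$ and every $K^s_{ij}$ are thus multiplied by the same factor $(a_i+x)(b_j-x)$. Hence the coefficients $\xi_s$ in (21) do not change, and (23) holds with $t_s'-t_r'$ in place of $t_s-t_r$.

As a polynomial in $x$, $t_s'$ determines $t_s$ and $\beta_s-\alpha_s$, and therefore the solution. For $s\ne r$ we can thus choose a small $x$ with $t_s'\ne t_r'$. It follows that $\mathbb E[\xi_s\overline{\xi_r}]=0$ for all $s\ne r$.

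*Step 6: the weights.* Put $\rho_s=\mathbb E\xi_s$. These numbers sum to $1$. Since $\sum_r\overline{\xi_r}=1$,

$$
\rho_s=\sum_r\mathbb E[\xi_s\overline{\xi_r}]=\mathbb E|\xi_s|^2\ge0.
$$

The two moment formulas in (2) now follow from $\operatorname{Tr}G=\sum_s\xi_st_s$. Finally, $\mathbb EG$ commutes with every unitary matrix that commutes with $A$, so it is a function of $A$. Taking expectations in (22) identifies it with $\sum_s\rho_s(A+\beta_sI)^{-1}$. ∎

## Appendix C
## Proof of Proposition 2

Write $\mathbb E=\mathbb E_{\mathbb R}$ and fix $i\ne k$. Multiply $U$ on the left by a rotation of the $(i,k)$ coordinate plane through an independent uniform angle $\phi$. This does not change its law. We first condition on $U$ and average over $\phi$.

Partition $C=UBU^T$ and $A$ into blocks, with the first block indexed by $\{i,k\}$. The Schur complement

$$
\Sigma=C_{11}-C_{12}(A_{22}+C_{22})^{-1}C_{21}
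$$

is positive definite, and it does not depend on $\phi$, $a_i$ or $a_k$. After the rotation, the first block of $G$ is the inverse of $\operatorname{diag}(a_i,a_k)+R_\phi\Sigma R_\phi^T$, where $R_\phi$ is the $2\times2$ rotation matrix.

Let $\sigma_1,\sigma_2$ be the eigenvalues of $\Sigma$. Up to a shift of $\phi$, the determinant of that $2\times2$ matrix is $D_+\cos^2\phi+D_-\sin^2\phi$, where

$$
D_+=(a_i+\sigma_1)(a_k+\sigma_2),\qquad D_-=(a_i+\sigma_2)(a_k+\sigma_1).
$$

The mean of its logarithm is the classical integral $2\log\frac12(\sqrt{D_+}+\sqrt{D_-})$. Differentiate in $a_i$ and in $a_k$. We find that the conditional means $\tilde g_i,\tilde g_k$ of $G_{ii},G_{kk}$ are the row sums of

$$
\begin{pmatrix}\dfrac w{a_i+\sigma_1}&\dfrac{1-w}{a_i+\sigma_2}\\[2ex]\dfrac{1-w}{a_k+\sigma_1}&\dfrac w{a_k+\sigma_2}\end{pmatrix},\qquad w=\frac{\sqrt{D_+}}{\sqrt{D_+}+\sqrt{D_-}}.
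$$

This matrix has determinant $w^2/D_+-(1-w)^2/D_-=0$. Its rows are therefore $\tilde g_i(\nu_1,\nu_2)$ and $\tilde g_k(\nu_1,\nu_2)$ for a single probability vector $\nu$. Put $\sigma=\nu_1\sigma_1+\nu_2\sigma_2>0$. Multiplying each entry by its denominator and summing along rows gives

$$
\tilde g_i=\frac1{a_i+\sigma},\qquad\tilde g_k=\frac1{a_k+\sigma}.
$$

These are decreasing functions of the same random variable, so their covariance is nonnegative. For $a_i\le a_k$, it follows that

$$
g_i-g_k=(a_k-a_i)\,\mathbb E[\tilde g_i\tilde g_k]\ge(a_k-a_i)\,g_ig_k.
$$

Dividing by $g_ig_k$ proves the first claim.

Now put $t=\mathbb E\operatorname{Tr}G$, and let $\alpha(t),\beta(t)$ be as in (10). The differences $\Delta_i=g_i-(a_i+\beta(t))^{-1}$ sum to zero. Each has the sign of $\beta(t)-(1/g_i-a_i)$. By the first claim, there is an $a_*$ such that $(a_i-a_*)\Delta_i\le0$ for all $i$. Summing over $i$ gives

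$$
\mathbb E\operatorname{Tr}(AG)\le\sum_i\frac{a_i}{a_i+\beta(t)}=N-t\beta(t).
$$

The same argument applied to $U^TGU=(B+U^TAU)^{-1}$ gives

$$
\mathbb E\operatorname{Tr}(UBU^TG)\le N-t\alpha(t).
$$

The two left sides add up to $N$. Hence $h(t)\le N=h(t_0)$, and $t\ge t_0$ because $h$ is strictly decreasing. ∎

## Appendix D
## Proof of Theorem 2

For large $N$, we apply Theorem 1 to

$$
A=\Gamma\oplus N^3I_{N-m},\qquad B=N\Lambda\oplus N^{-3}I_{N-n}.
$$

*The random side.* Since $G\preceq A^{-1}$, we have $\operatorname{Tr}G\le\operatorname{Tr}\Gamma^{-1}+N^{-2}$. For the same reason, the last $N-m$ diagonal entries of $G$ sum to at most $N^{-2}$.

Let $Z$ be the upper left $m\times n$ corner of $U$. Because $\|B\|=O(N)$, the Schur complement formula shows that the upper left $m\times m$ block of $G$ is

$$
\big(\Gamma+NZ\Lambda Z^*+O(N^{-1})\big)^{-1},
$$

uniformly in $U$. Over either field, $\sqrt NZ^*$ converges in law to $H$. This follows by constructing the first $n$ columns of $U$ from Gaussian vectors by Gram–Schmidt orthogonalization. Thus $\operatorname{Tr}G$ converges in law to $F=\operatorname{Tr}(\Gamma+S)^{-1}$. By boundedness, its first two moments converge as well.

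*The deterministic side.* By (1),

$$
t_0=\sum_{i=1}^m\frac1{\gamma_i+\beta_0}+O(N^{-2}),
$$

so $t_0$ is bounded above. By (3), $\liminf t_0\ge\mathbb E_{\mathbb C}F>0$. The last display then shows that $\beta_0$ is bounded. Hence $\alpha_0/N=1/t_0+o(1)$, and (9) gives

$$
\beta_0t_0=\sum_{j=1}^n\frac{\theta_jt_0}{1+\theta_jt_0}+o(1).
$$

Every limit point of $(t_0,\beta_0)$ is therefore the positive solution of (5). Passing to the limit in (3) and (4), we obtain

$$
\mathbb E_{\mathbb C}F\le\delta\le\mathbb E_{\mathbb R}F,\qquad\delta-\mathbb E_{\mathbb C}F\le\frac{\operatorname{Var}_{\mathbb C}F}{\mathbb E_{\mathbb C}F}.
$$

*The variance.* With $Y=(\Gamma+S)^{-1}$, we have $\partial F/\partial\overline H=-\Lambda HY^2$. The Gaussian Poincaré inequality, together with $S\preceq Y^{-1}$, gives

$$
\operatorname{Var}_{\mathbb C}F\le2\,\mathbb E_{\mathbb C}\operatorname{Tr}(Y^2H^*\Lambda^2HY^2)\le2\|\Lambda\|\,\mathbb E_{\mathbb C}\operatorname{Tr}Y^3\le2\|\Lambda\|\,\|\Gamma^{-1}\|^2\,\mathbb E_{\mathbb C}F.
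$$

This proves (6). ∎

## Appendix E
## Proof of Theorem 3

As $\gamma\downarrow0$, every term in (8) increases to its value at $\gamma=0$. It is therefore enough to prove the first three inequalities for $\gamma>0$. The second and third are contained in Theorem 2.

*The first inequality.* We may assume $m\ge2$. Write $S_k=\sum_j\theta_jh_jh_j^*$, with independent standard Gaussian vectors $h_j\in\mathbb C^k$. Let $S_k^{(j)}$ be this sum without its $j$th term. Put

$$
T_k=\mathbb E_{\mathbb C}\operatorname{Tr}(\gamma I+S_k)^{-1},\qquad T_k^{(j)}=\mathbb E_{\mathbb C}\operatorname{Tr}(\gamma I+S_k^{(j)})^{-1}.
$$

Given $h_j$, the compression of $S_m$ to $h_j^\perp$ has the law of $S^{(j)}_{m-1}$. Monotonicity of the inverse and Cauchy interlacing give $T_{m-1}\le T^{(j)}_{m-1}\le T_m$.

In dimension $m-1$, put $\zeta_j=h_j^*(\gamma I+S^{(j)}_{m-1})^{-1}h_j$, which has mean $T^{(j)}_{m-1}$. The Sherman–Morrison formula and Jensen's inequality yield

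$$
m-1=\gamma T_{m-1}+\sum_j\mathbb E_{\mathbb C}\frac{\theta_j\zeta_j}{1+\theta_j\zeta_j}\le\gamma T_m+\sum_j\frac{\theta_jT_m}{1+\theta_jT_m}.
$$

Hence $T_m\ge\delta_{m-1}$.

*The last inequality for $\gamma=0$.* We may assume $n\ge m+2$, since otherwise $\delta_{m+1}=\infty$. Write $H=ZW^{1/2}$ with $W=H^TH$. The matrix $Z$ is a uniformly distributed orthonormal frame, independent of $W$, and $\mathbb E_{\mathbb R}W^{-1}=I/(n-m-1)$. Define

$$
Y=Z(Z^T\Lambda Z)^{-1}Z^T,\qquad g_i=\mathbb E_{\mathbb R}Y_{ii},\qquad C_{ik}=\mathbb E_{\mathbb R}[Y_{ii}Y_{kk}+Y_{ik}^2].
$$

The matrix $C$ is positive semidefinite by the Schur product theorem. Let $\theta=(\theta_1,\dots,\theta_n)^T$, and let $\mathbf 1$ be the vector of ones. From the independence of $Z$ and $W$, and from $\operatorname{Tr}(\Lambda Y)=m$ and $Y\Lambda Y=Y$, we get

$$
\mathbb E_{\mathbb R}\operatorname{Tr}S^{-1}=\frac{g^T\mathbf 1}{n-m-1},\qquad g^T\theta=m,\qquad C\theta=(m+1)g.\tag{24}
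$$

Replace $Z$ by $e^{\tau X}Z$, with $X=e_ie_k^T-e_ke_i^T$. The derivative of $Y$ at $\tau=0$ is $[X,Y]-Y[\Lambda,X]Y$, and it has mean zero. Its $(i,k)$ entry gives

$$
(\theta_k-\theta_i)C_{ik}=g_i-g_k.
$$

This says that $C\Lambda-g\mathbf 1^T$ is symmetric. By (24), that matrix equals $CM$, where

$$
M=\Lambda\Big(I-\frac{\mathbf 1\mathbf 1^T}{m+1}\Big).
$$

Thus $CM=M^TC$.

The matrix $M$ is similar to $\Lambda^{1/2}\big(I-\mathbf 1\mathbf 1^T/(m+1)\big)\Lambda^{1/2}$. It is therefore diagonalizable, with $n-1$ positive eigenvalues and one negative eigenvalue. By (7), the vector with entries $\theta_j/(1+\theta_j\delta_{m+1})$ is an eigenvector with eigenvalue $-1/\delta_{m+1}$. So $M^{-1}+\delta_{m+1}I$ has nonnegative spectrum, and it equals $\varphi(M)^2$ for some real polynomial $\varphi$. Consequently,

$$
C(M^{-1}+\delta_{m+1}I)=\varphi(M)^TC\,\varphi(M)\succeq0.
$$

Evaluate this quadratic form at $\theta$, using (24) and $M^{-1}\theta=-\frac{m+1}{n-m-1}\mathbf 1$. The result is

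$$
m\,\delta_{m+1}-(m+1)\,\mathbb E_{\mathbb R}\operatorname{Tr}S^{-1}\ge0.
$$

*The last inequality for $\gamma>0$.* Append $\ell$ eigenvalues equal to $\gamma/\ell$ to $\Lambda$, and $\ell$ independent rows to $H$. Apply the case just proved. As $\ell\to\infty$, the enlarged Gram matrix tends almost surely to $\gamma I+S$. The appended terms in (7) sum to $\gamma\delta/(1+\gamma\delta/\ell)$, which tends to $\gamma\delta$. The corresponding root thus tends to $\delta_{m+1}$, and Fatou's lemma completes the proof. ∎
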